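# Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Defined by Integration and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Jerrum showed that a concept class with $k$ real parameters has Vapnik-Chervonenkis (V-C) dimension $O(kt)$ if membership can be decided by $t$ arithmetic operations and comparisons. We prove a polynomial bound for membership tests that perform Bayesian inference. Such a test compares two integrals of the form $\int re^{-H}du$, where $r\ge0$ and $H$ are computed in $t$ steps from the parameters, the instance and the latent variables $u$. It assigns a label when one integral exceeds the other by a factor $1+\gamma$. We show that the V-C dimension is $O(k^2t^2+kt^3+k\log(1/\gamma))$. Nothing is assumed about the sizes of the parameters, the instances or the integrals, so the test may condition on arbitrarily improbable events.

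It follows that the posterior probabilities of arithmetic probabilistic programs, and the distributions of energy-based models with continuous hidden variables, can be learned from polynomially many examples. The proof uses the Hodge metric to show that a slice integral cannot concentrate far from its algebraic singularities. This yields an importance sampler that has a short description and small relative error for all parameter values.

**Keywords:** Concept learning, Vapnik-Chervonenkis dimension, latent variables, partition functions, period integrals

## 1. Introduction

Our subject is the number of examples needed to learn a classifier that has real parameters. Goldberg and Jerrum (1995) looked for general conditions under which this number is polynomial, and found that a fast arithmetic membership test is enough.

Many classifiers have a fast *model* but no fast membership test. The model describes how hidden variables produce the data, and the label is found by integrating those variables out. Over a finite alphabet this makes no difference, since one can count the models. Over the reals the integrals are transcendental functions of the parameters, and the known polynomial bounds do not apply. We prove one that does.

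Sections 1.1–1.3 contain definitions, earlier work and an account of the results. Upper bounds are proved in section 2.1, and limits on improving them in section 2.2. Section 3 treats neural nets and geometrical classes, and section 4 lists open problems.

### 1.1. Preliminary Definitions

A concept is represented by $y\in\mathbb R^k$ and an instance by $x\in\mathbb R^n$. We take $0<\gamma\le1/2$. Logarithms written $\log$ are to base 2.

*Definition.* Let $Z_0(y,x)$ and $Z_1(y,x)$ take values in $[0,\infty]$. The concept $y$ gives $x$ the label $b\in\{0,1\}$ if
$$Z_b(y,x)>(1+\gamma)Z_{1-b}(y,x).$$
If neither inequality holds, $x$ has no label. A finite set of instances is *shattered* if each of its 0/1 labelings is given by some concept. The supremum of the sizes of shattered sets is $\mathrm{VCdim}_\gamma(Z_0,Z_1)$.

This is the V-C dimension of a partial concept class, which governs PAC learnability as it does for total classes (Alon et al., 2021). The gap $\gamma$ has the role of the error gap in a randomized algorithm.

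*Definition* (Kearns and Schapire, 1994). For a class of $[0,1]$-valued functions, $\mathrm{fat}_\gamma$ is the largest $v$ for which there are points $x_1,\dots,x_v$ and thresholds $c_1,\dots,c_v$ with the following property. For every set of indices, some function in the class is at least $c_i+\gamma$ at the $x_i$ with index in the set, and at most $c_i-\gamma$ at the others.

### 1.2. Background

Bounds on this dimension give bounds on sample size.

**THEOREM 1.1** (Alon et al., 1997; Bartlett and Long, 1998) *There is a constant $c>0$ with the following property. If a well-behaved¹ class has $\mathrm{fat}_{c\epsilon}\le v$, then $O(\epsilon^{-2}(v\log^2(1/\epsilon)+\log(1/\delta)))$ independent examples suffice for all empirical means to be within $\epsilon$ of their expectations, with probability $1-\delta$.*

Goldberg and Jerrum (1995) and Ben-David and Lindenbaum (1993) bounded the V-C dimension of classes defined by polynomial inequalities. The former paper also allows a fixed number of quantifier alternations. Karpinski and Macintyre (1997) admitted exponentiation, with the bound $O(k^2t^2)$. Definability over the reals has recently been applied to general feedforward architectures (Kratsios et al., 2026) and to strategic classification (Filmus et al., 2026). The latter authors list integration among the operations that their framework does not support.

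Two kinds of result are available for integrals. First, a probability can be approximated to within an *additive* error by a fixed sample of the latent variables, as in Koiran (1995). This handles randomized tests without conditioning. For a conditional probability, the sample must grow as the conditioning event becomes rarer, and real parameters can make it arbitrarily rare. What is needed is an approximation with small *relative* error, a real counterpart of the approximate counting of Stockmeyer (1983).

Second, Comte, Lion and Rolin (2000) showed that volumes of semialgebraic families are definable in an o-minimal structure. Classes defined by comparing volumes therefore have finite V-C dimension, but no bound results. For period integrals, Binyamini (2024) obtains primitive recursive bounds on geometric complexity. The explicit one-variable bounds of Binyamini, Novikov and Yakovenko (2010) are at least exponential in the order of the associated differential equation. In our setting that order is itself exponential in the number of latent variables. Since V-C dimension is logarithmic in geometric complexity, we need estimates that are polynomial in the order.

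Our proof borrows several ideas. Lairez, Mezzarobba and Safey El Din (2019) compute volumes by slicing and treating each slice as a period. Ilyashenko and Yakovenko (1995) study the oscillation of periods through their Wronskians. Eskin et al. (2018) compare flat and holomorphic sections by means of potential theory and a metric on the bundle. The treatment of annuli in lemma 2.4 is a quantitative form of Borel's proof of the monodromy theorem (see Schmid, 1973).

### 1.3. Summary of Results

*Definition.* An *integral of format* $(m,d,s)$, where $m\ge2$, is a function
$$Z(y,x)=\sum_{i=1}^s\int_{S_i(y,x)}e^{-u_1}\,du .$$
Each $S_i(y,x)\subseteq\mathbb R^m$ is defined by a conjunction of at most $m$ conditions $g>0$ or $g=0$, where the $g$ are real polynomials in $(y,x,u)$ of degree at most $d$.

*Definition.* An *integral of runtime* $t$ is a function
$$Z(y,x)=\int_{\mathbb R^m}r(y,x,u)\,e^{-H(y,x,u)}\,du,\qquad m\le t,$$
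where $r\ge0$ and $H$ are computed by an algorithm in at most $t$ steps. A step is an exact operation $+,-,\times,/$ or a jump conditioned on a sign. The algorithm never divides by zero.

Consider a program that makes discrete, uniform, exponential or Gaussian random choices, computes with them arithmetically, and conditions on inequalities or on observations with Gaussian noise. The posterior probability that it accepts is $Z_1/(Z_0+Z_1)$ for two integrals of the second kind.

For a concrete case, suppose that class $b$ produces $x=G_b(y,u)+\sigma\xi$. Here $u\in\mathbb R^h$ and $\xi\in\mathbb R^n$ are standard Gaussian, $G_b$ is polynomial, and $\sigma>0$ is one of the parameters. The Bayes classifier compares
$$Z_b(y,x)=\int_{\mathbb R^h}\exp\Big(-\frac{\|u\|^2}2-\frac{\|x-G_b(y,u)\|^2}{2\sigma^2}\Big)du,\qquad b=0,1.\tag{1}$$

We prove the following.

1. For integrals of format $(m,d,s)$, the dimension $\mathrm{VCdim}_\gamma$ is polynomial in $k$, $m$, $\log d$, $\log s$ and $\log(1/\gamma)$.
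2. For integrals of runtime $t$, it is $O(k^2t^2+kt^3+k\log(1/\gamma))$.
3. The corresponding posterior probabilities can be learned from polynomially many examples, under any distribution of instances. The corresponding normalized densities can be learned in total variation from polynomially many examples.

Thus marginalization and conditioning create no information-theoretic obstacle to learning with real parameters. The results do require a gap, although it may be exponentially small.

## 2. Main Results

Constants implied by $O(\cdot)$ are absolute unless stated otherwise. The open complex disc with center $z$ and radius $r$ is $\mathbb D(z,r)$.

### 2.1. Upper Bounds

We shall approximate each integral by a sum over the solutions of small systems of equations. We begin with the tool for counting the possible behaviors of such solutions. An *E-polynomial* is a polynomial in real variables and their exponentials.

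**THEOREM 2.1**

*(i)* (Khovanskii, 1991; see also Zell, 1999) *A compact subset of $\mathbb R^N$ that is the common zero set of E-polynomials of degree at most $E\ge2$ has sum of Betti numbers at most $2^{O(N^2)}E^{O(N)}$. A system of $N$ such equations has finitely many solutions with nonzero Jacobian determinant.*

*(ii)* (Gabrielov, Vorobjov and Zell, 2004) *Let $X\to\Gamma$ be a continuous surjection of compact sets, definable in the real exponential field. Let $X^{[p]}$ be the fiber product of $p+1$ copies of $X$ over $\Gamma$. Then $b_j(\Gamma)\le\sum_{p+q=j}b_q(X^{[p]})$.*

Consider square systems $F(y,w)=0$ of E-polynomial equations in unknowns $w$. A *root* at $y$ is a solution with $\det\partial F/\partial w\ne0$. A *probe* is an E-polynomial $g(y,w,w')$ attached to an ordered pair of systems, possibly equal. Two parameter vectors have the same *type* if there are bijections between their roots, system by system, that preserve the sign of every probe on every pair of roots.

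**LEMMA 2.1** *Suppose there are at most $S$ systems, each in at most $N$ unknowns, and at most $S$ probes. If all degrees are at most $E\ge2$, the number of types is at most $S^k2^{O(k^2N^2)}E^{O(kN)}$.*

**Proof:** Take finitely many parameter vectors of distinct types. Choose $R$ larger than their norms and the norms of all their roots. Choose $\eta>0$ smaller than the absolute value of every Jacobian determinant and every nonzero probe value at those roots. For each system let
$$X_F=\{(y,w):F=0,\ \|y\|\le R,\ \|w\|\le R,\ |\det\partial F/\partial w|\ge\eta\}.$$
Define the following *walls*:

- the sphere $\|y\|=R$;
- for each system, the part of $X_F$ where $\|w\|=R$ or $|\det\partial F/\partial w|=\eta$;
- for each probe, the set of $(y,w,w')$ with $(y,w)\in X_F$, $(y,w')\in X_{F'}$ and $|g|=\eta$.

Let $\Gamma\subset\mathbb R^k$ be the union of their projections. It is compact and contains none of the chosen vectors.

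Over the ball $\|y\|<R$ with $\Gamma$ removed, each $X_F$ is a finite covering, by compactness and the implicit function theorem. If probe values in $(-\eta,\eta)$ are counted as zero, the signs of the probes are locally constant there. At the chosen vectors these coverings and signs give the true type. Hence the chosen vectors lie in different bounded components of $\mathbb R^k\setminus\Gamma$. By Alexander duality there are at most $b_{k-1}(\Gamma)$ of them.

After adding $O(1)$ slack variables, each wall is a compact zero set of E-polynomials of degree $O(NE)$. Apply theorem 2.1(ii) to the disjoint union of the walls. The fiber products consist of at most $k(2S+1)^k$ compact zero sets, each in $O(kN)$ variables. Theorem 2.1(i) completes the proof. ■

We turn to the integrals. It will be enough to study
$$I(Q)=\int_{\mathbb R^m}F(u)\,du,\qquad F(u)=\frac{e^{-|u_1|}}{Q(u)},\tag{2}$$
where $Q$ is a real polynomial of degree at most $D$ in each variable and $D\ge2$ is even. We regard $Q$ as a form of multidegree $(D,\dots,D)$ on $(\mathbb P^1)^m$.

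Such forms in $\ell\ge1$ variables have a discriminant $\mathrm{Disc}_\ell$. It is a nonzero integer polynomial in their coefficients, of degree $(\ell D)^{O(\ell)}$, that vanishes when the complex hypersurface is singular (Gelfand, Kapranov and Zelevinsky, 1994). Let $\mathrm{Disc}_0$ of a constant be that constant, and put
$$R_j(u_1,\dots,u_j)=\mathrm{Disc}_{m-j}\big(Q(u_1,\dots,u_j,\cdot)\big).$$
Call $Q$ *standard* if it is positive on the real torus $(\mathbb{RP}^1)^m$ and none of $R_0,\dots,R_m$ is identically zero.

A quantity is *moderate* if it is at most $(mD)^{O(m)}$. The letter $B$ denotes a moderate quantity, at least 1, which may increase from one occurrence to the next. It never depends on the coefficients of $Q$.

Fix a standard $Q$ and an index $j\ge1$. Fix real $u_1,\dots,u_{j-1}$ such that $R_{j-1}\ne0$ and $R(z)=R_j(u_1,\dots,u_{j-1},z)$ is not identically zero. Almost every choice qualifies. Define
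$$f(z)=\int\frac{du_{j+1}\cdots du_m}{Q(u_1,\dots,u_{j-1},z,u_{j+1},\dots,u_m)},\qquad L_j(z)=z(z-1)R(z)R(z-1).$$
Let $\Sigma$ be the set of complex zeros of $L_j$. It has moderate size, contains 0 and 1, and is closed under conjugation. Each of its points has another at distance exactly 1.

Put $U=\mathbb C\setminus\Sigma$ and $\rho(z)=\operatorname{dist}(z,\Sigma)$. Let $\lambda(z)|dz|$ be the hyperbolic metric of curvature $-1$ on $U$. Then $\lambda\le2/\rho$, and $U$ has area $2\pi(|\Sigma|-1)$.

**THEOREM 2.2** (Griffiths, 1970; see Schmid, 1973) *Let $(X_z)_{z\in U}$ be a smooth projective family of fiber dimension $w$. The spaces $H^w(X_z,\mathbb C)$ form a bundle $V$ with a flat connection $\nabla$ and integral monodromy. It carries a Hermitian metric, the Hodge metric, which on holomorphic $w$-forms is a constant multiple of the $L^2$ norm. Moreover*
$$\nabla=\nabla^0+\Theta\,dz+\Theta^*d\bar z,$$
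*where $\nabla^0$ is unitary with curvature $-[\Theta,\Theta^*]\,dz\wedge d\bar z$. The endomorphism $\Theta$ is holomorphic for $\nabla^0$ and maps each of the orthogonal summands $H^{p,q}$ to $H^{p-1,q+1}$.*

For $j<m$ we apply this to the hypersurfaces $X_z\subset(\mathbb P^1)^{m-j}$ on which the denominator in $f(z)$ vanishes. The rank $N$ of $V$ is moderate, by Milnor's (1964) bound applied to $X_z$ as a real algebraic subset of a product of spheres. The residue of the integrand is a holomorphic form $\omega(z)$ on $X_z$, and gives a holomorphic section of $V$. For $j=m$ we take $V$ to be the trivial line bundle and $\omega=1/Q$.

A *period* is a locally defined function $v(\omega(z))$, where $v$ is a flat section of the dual of $V$. Near each real point of $U$, the function $f$ is a period. This is clear for $j=m$. For $j<m$ the real torus bounds in $(\mathbb P^1)^{m-j}$, so in the complement of $X_z$ it is homologous to a tube over a cycle of $X_z$, and Leray's residue formula applies.

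From now on $\nabla$ denotes the covariant derivative in $z$, and "holomorphic" refers to flat frames.

**COROLLARY 2.1**

*(a) If $v$ is a nonzero flat local section of $V$, of its dual, or of an exterior power of either, then $\ln\|v\|$ is $B$-Lipschitz in the hyperbolic metric.*

*(b) If $\sigma\not\equiv0$ is a holomorphic section of an exterior power of $V$, then $\Delta\ln\|\sigma\|\ge-B\lambda^2$.*

*(c) $\|\nabla^i\omega\|\le C_i\,\rho^{-1-i}$ on $U$, for some finite constants $C_i$ that need not be moderate.*

**Proof:** The case $j=m$ is immediate, since $Q$ then has simple zeros. Let $j<m$, and write $|\cdot|$ for the Hilbert-Schmidt norm. Let $Y$ act on $H^{p,q}$ as multiplication by $p$. Then $[Y,\Theta]=-\Theta$, so
$$|\Theta|^2=|\operatorname{tr}(Y[\Theta,\Theta^*])|\le m\sqrt N\,|[\Theta,\Theta^*]|.$$
Where $\Theta\neq0$, the curvature inequality for a holomorphic section gives
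$$\partial_z\partial_{\bar z}\ln|\Theta|^2\ge\frac{|[\Theta,\Theta^*]|^2}{|\Theta|^2}\ge\frac{|\Theta|^2}{m^2N}.$$
By the Ahlfors-Schwarz lemma, $|\Theta|\le m\sqrt N\lambda$.

A flat section satisfies $\nabla^0v=-(\Theta\,dz+\Theta^*d\bar z)v$, which gives (a). The Chern connection of the flat holomorphic structure is $\nabla^0-\Theta\,dz+\Theta^*d\bar z$. Its curvature is $-2[\Theta,\Theta^*]\,dz\wedge d\bar z$, which gives (b). Passing to an exterior power multiplies the relevant operator norms by at most $N$.

Since $R_{j-1}\ne0$, the total space of the family is a smooth hypersurface in $(\mathbb P^1)^{m-j+1}$, and $dz\wedge\omega$ extends to a holomorphic form on it. Hence $\|\omega\|^2$ is integrable over $U$ for Euclidean area. By (a), the metric on $\mathbb D(z,\rho(z)/2)$ is within a factor $e^B$ of one that is constant in a flat frame. The mean value inequality and Cauchy's estimates now give (c). ■

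The next lemma is the central estimate. Its constant does not depend on how close together the points of $\Sigma$ are.

**LEMMA 2.2** *For every $z\in U$ and every period $g$ defined near $z$,*
$$\sup_{\mathbb D(z,\rho(z)/8)}|g|\le e^B\sup_{\mathbb D(z,\rho(z)/32)}|g|.$$

**Proof:** After an affine change of variable, the center is 0 and $\rho(0)=1$. Put
$$\sigma_i=\omega\wedge\nabla\omega\wedge\dots\wedge\nabla^{i-1}\omega,\qquad\psi_i=\ln\|\sigma_i\|,$$
and let $r\le N$ be the largest index with $\sigma_r\not\equiv0$. Unlike the periods, the $\psi_i$ are single-valued on $U$.

*Step 1. Some $z_0\in\mathbb D(0,1/64)$ satisfies $\sup_{\mathbb D(0,1/2)}\psi_i\le\psi_i(z_0)+B$ for all $i\le r$.*

Let $\mu$ be the measure with density $B\lambda^2/2\pi$, with $B$ as in (b), plus a mass $N^2$ at each point of $\Sigma$. Its total mass is moderate. Put
$$P(z)=\int\ln\frac{|z-\zeta|}{1+|\zeta|}\,d\mu(\zeta).$$
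Then $P(z)\le B\ln(1+|z|)$. Also $|P|\le B$ on $\mathbb D(0,1/2)$, because $\mu$ has moderate density on $\mathbb D(0,3/4)$.

By (b), $\psi_i+P$ is subharmonic on $U$. By (c), it is bounded above near each point of $\Sigma$, and at infinity it is at most $B\ln|z|$ plus a constant. It therefore extends to a subharmonic function on $\mathbb C$. Its maximum on $|z|=e^\tau$ is a convex function of $\tau$, whose slope must be at most $B$ everywhere.

Let $M_i$ be its maximum on $|z|\le1/2$. At some $z_1$ with $|z_1|=1/64$ its value is at least $M_i-B\ln32$. Apply the submean inequality on $\mathbb D(z_1,1/32)$, which contains $\mathbb D(0,1/64)$. It shows that the nonnegative function $M_i-\psi_i-P$ has moderate mean on $\mathbb D(0,1/64)$. So does $\sum_{i\le r}(\sup_{\mathbb D(0,1/2)}\psi_i-\psi_i)$, and step 1 follows.

*Step 2. The periods have a basis with controlled Wronskians.*

Apply the Gram-Schmidt process to $\omega,\dots,\nabla^{r-1}\omega$ at $z_0$, obtaining $e_1,\dots,e_r$. Let $v_i$ be the flat dual section equal to $\langle\cdot,e_i\rangle$ at $z_0$, and put $g_i=v_i(\omega)$. Then $g_i$ vanishes to order exactly $i-1$ at $z_0$. Since $\sigma_{r+1}\equiv0$, all periods satisfy one linear differential equation of order $r$. Hence $g_1,\dots,g_r$ span the periods.

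The Wronskian of $g_1,\dots,g_i$ is $W_i=(v_1\wedge\dots\wedge v_i)(\sigma_i)$, and $|W_i(z_0)|=\|\sigma_i(z_0)\|$. By (a) and step 1, $|W_i|\le e^B|W_i(z_0)|$ on $\mathbb D(0,1/2)$. Rescale so that $g_i^{(i-1)}(z_0)=1$. Then $W_i(z_0)=1$ and $|W_i|\le e^B$ on that disc.

*Step 3. The basis is bounded.*

Let $W=W_1\cdots W_r$. By Jensen's inequality it has at most $B$ zeros in $\mathbb D(z_0,1/3)$, and by Schwarz's lemma none is within $e^{-B}$ of $z_0$. We can therefore choose a circle about $z_0$, of radius between $1/6$ and $1/4$, and one radius of that circle, both at distance at least $e^{-B}$ from the zeros. Dividing out the zeros and applying Harnack's inequality gives $|W|\ge e^{-B}$ on this path. Hence each $|W_i|\ge e^{-B}$ there.

Put $W_0=W_{-1}=1$ and $a_i=W_iW_{i-2}/W_{i-1}^2$. The Frobenius factorization of a linear differential operator gives
$$g_i=a_1\int_{z_0}a_2\int_{z_0}\cdots\int_{z_0}a_i .$$
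Integrating along the path gives $|g_i|\le e^B$ on the circle. By the maximum principle this holds inside it, and so on $\mathbb D(0,1/8)$.

Finally write $g=\sum c_ig_i$. The matrix $(g_i^{(l-1)}(z_0))_{i,l\le r}$ is unitriangular with entries at most $e^B$, so its inverse also has entries at most $e^B$. Thus $|c_i|\le e^B\max_{l<r}|g^{(l)}(z_0)|$. Cauchy's estimates on $\mathbb D(z_0,1/64)\subseteq\mathbb D(0,1/32)$ finish the proof. ■

We transfer this estimate to the real line by a standard argument.

**LEMMA 2.3** *Let $z$ be real. Let $g$ be holomorphic and satisfy $\sup_{\mathbb D(z,4r)}|g|\le e^A\sup_{\mathbb D(z,r)}|g|$, where $A\ge1$. For each interval $J\subseteq[z-r,z+r]$ of length at least $r/2$,*
$$\sup_{\mathbb D(z,4r)}|g|\le e^{O(A)}\sup_J|g|,\qquad\sup_J|g|\le\frac{O(A^2)}r\int_J|g|.$$

**Proof:** The harmonic measure of $J$ in $\mathbb D(z,4r)\setminus J$ is bounded below on $\mathbb D(z,r)$ by an absolute constant. The two-constants theorem gives the first inequality. For a polynomial $P$ of degree at most $l\ge1$, Markov's inequality gives
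$$\sup_J|P|\le\frac{O(l^2)}{|J|}\int_J|P|.\tag{3}$$
The Taylor polynomial of $g$ of degree $l$ has error at most $4^{-l}e^{O(A)}\sup_J|g|$ on $J$. Take $l$ to be a sufficiently large constant multiple of $A$ and apply (3). ■

We can now say where the mass of $f$ lies. For complex $a,b,c$ with $b,c\ne a$, put
$$\alpha=\ln|a-b|,\qquad\beta=\ln|a-c|,\qquad e^{2\kappa}=1+(\beta-\alpha)^2.$$
Let $\varepsilon$ be a random sign and $\eta$ an independent standard Cauchy variable. The random number
$$\operatorname{Re}a+\varepsilon\exp(\alpha+e^\kappa\eta)\tag{4}$$
has density
$$q_{abc}(z)=\frac{e^{\kappa-\tau}}{2\pi\big(e^{2\kappa}+(\tau-\alpha)^2\big)},\qquad\tau=\ln|z-\operatorname{Re}a|.$$

**LEMMA 2.4** *Let $\chi(z)$ be either $1$ or $e^{-|z|}$, and let $Z=\int_{\mathbb R}\chi f$. For every real $z\notin\operatorname{Re}\Sigma$,*
$$\chi(z)f(z)\le BZ\max\{q_{abc}(z):a,b,c\in\Sigma,\ b,c\ne a\}.$$

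**Proof:** Write $\rho=\rho(z)$ and $r=\rho/32$. If $\chi=1$, lemmas 2.2 and 2.3 give $f(z)\le BZ/\rho$.

Suppose $\chi=e^{-|z|}$. Since $0\in\Sigma$, the weight agrees with one of $e^{\pm z}$ on $[z-r,z+r]$. Lemma 2.3 applies to $\chi f$ with $A=B+5r$, which gives $\chi(z)f(z)\le O((B+r)^2)Z/r$. We can also apply it to $f$, taking for $J$ the points at distance between $r/2$ and $r$ from $z$ on the side of the origin. This gives $\chi(z)f(z)\le e^{B-r/2}Z/r$. Use the first bound for $r\le4B$ and the second otherwise. We obtain
$$\chi(z)f(z)\le BZ/\rho\quad\text{always},\qquad\chi(z)f(z)\le BZ/\rho^2\quad\text{if }\chi\ne1\text{ and }\rho\ge1.\tag{5}$$

Let $a$ be a point of $\Sigma$ nearest to $z$. The function $\xi(1+\ln^2\xi)$ is increasing, so for $b\ne a$
$$q_{abb}(z)\ge\frac1{2\pi\rho\,\big(1+\ln^2(\rho/|a-b|)\big)}.$$
Let $B_2$ be a moderate threshold, to be fixed below. Then (5) proves the lemma if $|\ln(\rho/|a-b|)|\le B_2$ for some $b\in\Sigma\setminus\{a\}$. It also proves it if $\chi\ne1$ and $\rho\ge1$, on taking $|a-b|=1$.

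In the remaining case $z$ lies deep inside an annulus free of $\Sigma$. Let $e^\alpha=|a-b|$ be the largest distance from $a$ to a point of $\Sigma$ that is below $\rho$. Let $e^\beta=|a-c|$ be the smallest that is above $\rho$. One of $\alpha=-\infty$ and $\beta=+\infty$ may occur. We have $\alpha+B_2<\ln\rho<\beta-B_2$.

If $\chi\ne1$ then $\rho<1$, so $\beta\le0$. All real points used below are then within distance 2 of $z$, and $\chi$ varies on them by a bounded factor. We may therefore argue as if $\chi=1$.

Since $\bar a\in\Sigma$ and $|a-\bar a|\le2\rho$, we have $|\operatorname{Im}a|\le e^\alpha/2$. With the sign chosen to be that of $z-\operatorname{Re}a$, the function
$$\varphi(\tau)=e^\tau f(\operatorname{Re}a\pm e^\tau)$$
continues holomorphically to the strip $\alpha+1<\operatorname{Re}\tau<\beta-1$. Put $\tau_0=\alpha+2$ and $\tau_1=\beta-2$. If one of these is infinite, give it a large finite value and pass to the limit at the end. Chaining lemma 2.2 along $O(N)$ discs and then applying lemma 2.3 gives
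$$|\varphi|\le e^BZ\quad\text{on }\tau_l+i[0,2\pi N],\qquad l=0,1.\tag{6}$$

The annulus contains a closed curve, winding once around it, of hyperbolic length $O(1/B_2)$. By corollary 2.1(a), the eigenvalues of the monodromy have modulus at most $e^{O(B/B_2)}$. They are the roots of a monic integer polynomial of degree $N$. Blanksby and Montgomery (1971) proved that a nonzero algebraic integer of degree at most $N$ is a root of unity if all its conjugates have modulus at most $1+1/(30N^2\ln6N)$. So for a large enough moderate $B_2$, the eigenvalues are $e^{2\pi i\theta}$ with rational $\theta\in[0,1)$. The denominators are at most $2N^2$, since Euler's function of each is at most $N$.

Let $\Phi(\tau)=(\varphi(\tau+2\pi il))_{0\le l<N}$. By the Cayley-Hamilton theorem, $\Phi(\tau+2\pi i)=C\Phi(\tau)$, where $C$ is the companion matrix of that integer polynomial. Write $C=\sum_\theta e^{2\pi i(\theta+A)}\Pi_\theta$, with spectral projections $\Pi_\theta$ and a nilpotent $A$ commuting with them. The entries of $C$ are at most $2^N$, and distinct eigenvalues are $\Omega(N^{-4})$ apart. The resolvent formula and Cramer's rule give $\|\Pi_\theta\|\le e^B$. The finite series for the logarithm then gives $\|A\|\le e^B$.

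Each function $e^{-\tau(\theta+A)}\Pi_\theta\Phi(\tau)$ has period $2\pi i$. Its Fourier expansion yields
$$\varphi(\tau)=\sum_\xi e^{\xi\tau}P_\xi(\tau),\qquad\deg P_\xi<N,$$
where $\xi$ runs over the sets $\theta+\mathbb Z$. Computing the Fourier coefficients on $\operatorname{Re}\tau=\tau_l$ and using (6), we get for real $\tau$
$$|e^{\xi\tau}P_\xi(\tau)|\le e^BZ\,(1+|\tau-\tau_l|)^Ne^{\xi(\tau-\tau_l)}.$$

Use $l=1$ for $\xi>0$ and $l=0$ for $\xi<0$. Nonzero exponents satisfy $|\xi|\ge1/(2N^2)$, and a half-open unit interval contains at most $N$ exponents. So there is a moderate $B_1$, independent of $B_2$, such that on $J=[\tau_0+B_1,\tau_1-B_1]$
$$|\varphi(\tau)-P_0(\tau)|\le\frac Z{(1+\tau-\tau_0)^2}+\frac Z{(1+\tau_1-\tau)^2}.$$
Here $P_0=0$ if 0 is not an exponent. Since $\varphi\ge0$ and $\int_J\varphi\le Z$, we have $\int_J|P_0|\le3Z$.

Require also $B_2\ge2B_1+4$. Then $J$ contains $\tau=\ln|z-\operatorname{Re}a|$ and has length at least $(\tau_1-\tau_0)/2$. By (3),
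$$\varphi(\tau)\le O(N^2)Z\left(\frac1{\tau_1-\tau_0}+\frac1{(1+\tau-\tau_0)^2}+\frac1{(1+\tau_1-\tau)^2}\right).$$
Up to constant factors, the three terms are at most $e^\tau q_{abc}(z)$, $e^\tau q_{abb}(z)$ and $e^\tau q_{acc}(z)$. Terms involving an infinite endpoint vanish in the limit. ■

Lemma 2.4 lets us sample the coordinates one after another. Each $L_j$ is obtained directly from $Q$, so degrees do not compound from one stage to the next.

Given $u_1,\dots,u_{j-1}$, a *chart* at stage $j$ consists of three derivatives of $L_j$, of order zero or more, and simple zeros $a,b,c$ of these derivatives respectively, with $b,c\ne a$. There are at most $B$ charts. Every triple in lemma 2.4 occurs, since a multiple zero is a simple zero of a derivative.

A *chain* at $u\in\mathbb R^m$ is a choice of one chart at each stage $j$, with $\operatorname{Re}a\ne u_j$. Its *density* $q$ is the product of the numbers $q_{abc}(u_j)$. Let $q^*(u)$ be the greatest density of a chain at $u$, and let $\nu(u)$ be the number of chains attaining it.

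A *seed* is a list of $m$ independent pairs $(\varepsilon_j,\eta_j)$ distributed as in (4). A *node* of a seed is obtained by choosing a chart at stage 1, setting $u_1$ by (4), choosing a chart at stage 2, and so on. It is thus a point $u$ together with a chain at $u$. A node is *active* if $q=q^*(u)$. Define
$$\tilde I=\sum_{\text{active nodes}}\frac{F(u)}{\nu(u)\,q}.\tag{7}$$

**LEMMA 2.5** *If $Q$ is standard, then $\mathbf E\tilde I=I(Q)$, and $0\le\tilde I\le B^mI(Q)$ almost surely.*

**Proof:** Integrating over one pair $(\varepsilon_j,\eta_j)$ at a time gives, for every nonnegative measurable $G$,
$$\mathbf E\sum_{\text{nodes}}G=\int\sum_{\text{chains at }u}Gq\,du.$$
Almost every $u$ has a chain, so $\mathbf E\tilde I=I(Q)$. The same identity shows that the nodes almost surely avoid any given null set.

Put $I_j=\int F\,du_{j+1}\cdots du_m$, so that $I_0=I(Q)$ and $I_m=F$. Apply lemma 2.4, with $\chi=e^{-|z|}$ for $j=1$ and $\chi=1$ afterwards. For almost every $u$ it gives $I_j\le BI_{j-1}\max q_{abc}(u_j)$. Multiplying these inequalities gives $F(u)\le B^mI(Q)q^*(u)$. There are at most $B^m$ nodes. ■

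We come to the main bound.

**THEOREM 2.3** *If $Z_0$ and $Z_1$ are integrals of format $(m,d,s)$ with $k$ parameters, then*
$$\mathrm{VCdim}_\gamma(Z_0,Z_1)=O\big(k^2m^2+km^2\log(md)+k\log(s/\gamma)\big).$$

**Example:** In (1), let the $G_b$ have degree at most $d$. Introduce one more variable and require it to exceed the negative of the exponent. This gives format $(h+1,O(d),1)$, so the dimension is $O(k^2h^2+kh^2\log(2hd)+k\log(1/\gamma))$. The bound involves neither the noise level nor the dimension of $x$. □

**Proof of theorem 2.3:** Let $x_1,\dots,x_v$ be shattered by a set $Y$ of $2^v$ parameter vectors. This is a finite list of strict inequalities, so it survives any sufficiently accurate approximation of the integrals at the pairs $(y,x_i)$ with $y\in Y$.

*Reduction to standard integrals.* We make four approximations in succession, applying each to all $2s$ terms.

(i) Add the condition $u_1>-R$ for large $R$, and translate $u_1$ by $R$. Up to a factor common to all terms, the weight can now be written $e^{-|u_1|}$.

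(ii) Multiply the integrand by $\prod_j(1+\eta u_j^2)^{-1}$ for small $\eta>0$. Both (i) and (ii) are justified by monotone convergence. The weight is now integrable on $\mathbb R^m$.

(iii) Replace the indicator of each condition $g=0$ by $\delta/(\delta+g^2)$. Replace that of each condition $g>0$ by
$$\frac1{\pi^2}\int_{\mathbb R^2}\frac{\delta^2\,dw}{(\|w\|^2-g+\delta)^2+\delta^4}.$$
This is the probability that a Cauchy variable with center $g-\delta$ and scale $\delta^2$ is positive. Both replacements lie in $[0,1]$ and tend pointwise to the indicators as $\delta\to0$, so dominated convergence applies. Each term now has the form (2), in at most $3m+2$ variables. Its denominator $Q_0$ is a positive polynomial of total degree at most some even $D=O(md)$.

(iv) Replace $Q_0$ by $Q=Q_0+Q_*$, where $Q_*$ has small constant coefficients and is positive on the real torus. Dominated convergence applies again, and $Q$ is positive on the torus. The admissible $Q_*$ include a nonempty open set. For each pair $(y,x_i)$ and each $j$, the number $R_j(0,\dots,0)$ is a nonzero polynomial in the coefficients of $Q_*$. So we can make $Q$ standard at all the pairs.

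From here on $\log B=O(m\log(md))$.

*Sampling.* For each term, average (7) over $M$ independent seeds, using the same seeds for all pairs. By lemma 2.5, Hoeffding's inequality and a union bound, some choice of
$$M\le B^m\gamma^{-2}(v+\log s)$$
seeds gives relative error at most $\gamma/10$ for every term and pair. Fix these seeds. The resulting estimates $\tilde Z_0,\tilde Z_1$ give the same labels with gap $\gamma/2$.

*Equations.* Fix an instance, a term, a seed and the orders of the derivatives in the charts. The nodes are then the roots of a square system with $O(m)$ unknowns. At stage $j$ the unknowns are the real and imaginary parts of $a,b,c$, together with $\alpha,\beta,\kappa,\tau,u_j$. Six real equations say that $a,b,c$ are zeros of the chosen derivatives of $L_j$. The others are
$$e^{2\alpha}=|a-b|^2,\qquad e^{2\beta}=|a-c|^2,\qquad e^{2\kappa}=1+(\beta-\alpha)^2,$$
$$\tau=\alpha+e^\kappa\eta_j,\qquad u_j=\operatorname{Re}a+\varepsilon_je^\tau.$$
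The Jacobian is block triangular. It is nonsingular exactly when all the zeros $a,b,c$ are simple.

We also use extended systems, whose roots are a node together with any chain at the same point $u$. For the second chain, repeat the equations with new unknowns other than $u_j$, replacing the last two equations by $e^{2\tau'}=(u_j-\operatorname{Re}a')^2$. All these equations are E-polynomials in $y$ and the unknowns, of moderate degree.

Let $T=2sMB^m$ bound both the number of nodes belonging to one instance and the numbers $\nu$. Put $K=\lceil3T^2/\gamma\rceil$, and write $p=F(u)/q$ for a node. We use probes for:

- the sign of $u_1$ at a node;
- whether a root of an extended system extends a given node;
- which of the two chains in an extended root has greater density;
- the sign of $Kp-lp'$, for two nodes of the same instance and $1\le l\le K$.

After clearing positive denominators, and allowing for the signs of $u_1$ in the last item, these are E-polynomials of moderate degree. The number $S$ of systems and probes satisfies
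$$\log S=O\big(m^2\log(md)+\log(vs/\gamma)\big).$$

*Counting.* We claim that distinct $y,y'\in Y$ have different types. Suppose not, and take an instance on which they disagree. The bijection between their nodes preserves activity, the numbers $\nu$, and the order of the values $p$.

For each of $y,y'$, rescale so that the largest $p$ at an active node is 1, and discard the common factor $1/M$. The probes show that corresponding rescaled values of $p$ at active nodes differ by at most $1/K$. Thus the two values of $\tilde Z_1-\tilde Z_0$ differ by at most $T/K\le\gamma/(3T)$. On the other hand, they have opposite signs, and each has absolute value at least
$$\frac\gamma5(\tilde Z_0+\tilde Z_1)\ge\frac\gamma{5T}.$$
This is a contradiction, and the claim follows.

Lemma 2.1 now gives $2^v\le S^k2^{O(k^2m^2)}B^{O(km)}$. Taking logarithms,
$$v\le O(k\log v)+O\big(k^2m^2+km^2\log(md)+k\log(s/\gamma)\big).$$
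The first term is at most $v/2+O(k\log2k)$, which proves the theorem. ■

The bound for algorithms follows by unfolding the computation into a tree, as in Goldberg and Jerrum (1995).

**THEOREM 2.4** *If $Z_0$ and $Z_1$ are integrals of runtime $t$ with $k$ parameters, then*
$$\mathrm{VCdim}_\gamma(Z_0,Z_1)=O(V_\gamma),\qquad V_\gamma=k^2t^2+kt^3+k\log(1/\gamma).$$

**COROLLARY 2.2** *If these integrals are finite, the functions $p_y=Z_1/(Z_0+Z_1)$, with $0/0=0$, have $\mathrm{fat}_\gamma=O(V_\gamma)$.*

**Proof:** The computation tree has at most $3^t$ leaves. On the path to a leaf, every computed value is a quotient of polynomials of degree at most $2^t$ with nonzero denominator. So the inputs reaching the leaf are described by at most $t$ polynomial sign conditions. Moreover
$$re^{-H}=\int_{w_1>H}\int_{0<w_2<r}e^{-w_1}\,dw_2\,dw_1.$$
Hence the integrals have format $(O(t),2^{O(t)},3^t)$, and theorem 2.3 applies.

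For the corollary, append each threshold $c$ to its instance and compare $(1-c)Z_1$ with $c(Z_0+\eta)$. For small enough $\eta>0$, a set witnessing $\mathrm{fat}_\gamma$ is shattered by this pair. The pair has runtime $O(t)$. ■

**Remarks:**

1. On the examples with a given label, the squared loss is a monotone 2-Lipschitz function of $p_y$. Theorem 1.1 therefore shows that minimizing empirical squared loss comes within $\epsilon$ of the best model, using polynomially many examples. The instances need not be distributed as the model predicts.

2. Corollary 2.2 also holds for pointwise limits of the $p_y$, since shattering involves only finitely many values. This covers conditioning on an event of probability zero, when it is defined by letting an observation noise tend to zero.

The same bound applies to learning a distribution. Let $Z$ be a finite integral of runtime $t$, and let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^n$. Whenever $0<\int Z(y,x)\,d\mu(x)<\infty$, let $P_y$ be the distribution with density $\pi_y$ proportional to $Z(y,\cdot)$. Write $d_{TV}$ for total variation distance.

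**COROLLARY 2.3** *Given $O(\epsilon^{-2}(V_\epsilon\log^2(1/\epsilon)+\log(1/\delta)))$ examples from any distribution $P$, where $\epsilon\le1/2$, a learner can find $\hat y$ such that, with probability $1-\delta$,*
$$d_{TV}(P,P_{\hat y})\le3\inf_yd_{TV}(P,P_y)+\epsilon.$$

**Proof:** We use a smoothed form of the minimum distance method of Yatracos (1985). Let $g_{y,y'}=\pi_y/(\pi_y+\pi_{y'})$, with $0/0=0$. Treat the ratio of the two normalizing constants as a free parameter. Corollary 2.2 then applies to these functions, with $2k+1$ parameters.

Let $\phi$ be 0 below $1/2$, equal to 1 above $1/2+\epsilon$, and linear in between. Put $T_{y,y'}=\phi\circ g_{y,y'}$. As $\phi$ is monotone and $1/\epsilon$-Lipschitz, these tests have $\mathrm{fat}_{c\epsilon}=O(V_{c\epsilon^2})=O(V_\epsilon)$. Where $1/2<g_{y,y'}<1/2+\epsilon$, we have $\pi_y-\pi_{y'}\le2\epsilon(\pi_y+\pi_{y'})$. Hence
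$$\int T_{y,y'}\,(dP_y-dP_{y'})\ge d_{TV}(P_y,P_{y'})-4\epsilon.$$

Let the score of $y$ be the supremum, over all tests, of the absolute difference between the $P_y$-mean and the empirical mean. Choose $\hat y$ with score within $\epsilon$ of the infimum. By theorem 1.1, with probability $1-\delta$ every $y$ has score at most $d_{TV}(P,P_y)+\epsilon$. The test $T_{\hat y,y}$ then gives $d_{TV}(P_{\hat y},P_y)\le2d_{TV}(P,P_y)+7\epsilon$. Apply the triangle inequality and rescale $\epsilon$. ■

### 2.2. Lower Bounds

A deterministic membership test is a special case of ours: let $Z_b$ be 1 if the test returns $b$, and 0 otherwise. The construction of Goldberg and Jerrum (1995, theorem 2.6) therefore gives V-C dimension $\Omega(kt)$ for $t>k$, whatever the gap. So theorem 2.4 is best possible up to a polynomial when $\log(1/\gamma)$ is polynomial in $t$. We do not claim that its exponents are sharp.

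One might hope to deduce theorem 2.4 by replacing the test with a first-order formula over the real field that agrees with it wherever a label is defined. No formula of any length can do this in general.

**THEOREM 2.5** *There are integrals of constant runtime such that no semialgebraic set contains all pairs $(y,x)$ labeled 1 and no pair labeled 0.*

**Proof:** For $y>0$ and $x>1$ take $Z_1=\int_1^xdu/u$ and $Z_0=\int_0^ydu$. If $A$ were such a set, then $\inf\{x>1:(y,x)\in A\}$ would be a semialgebraic function of $y$ lying between $e^{y/(1+\gamma)}$ and $e^{(1+\gamma)y}$. But a semialgebraic function grows at most polynomially. ■

## 3. Applications

### 3.1. Neural Nets

Consider a feedforward ReLU network with $W$ weights and $U\le W$ units. Its inputs are the instance $x$, a label $b$, and continuous hidden variables $u$, which we count among the units. Its output is an energy $E(y,x,b,u)$. The associated classifier compares the partition functions
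$$Z_b=\int e^{-E(y,x,b,u)}\,du.$$

On each of at most $3^U$ activation patterns, all pre-activations are polynomials of degree $O(U)$. The format is thus $(O(U),O(U),3^U)$, and theorem 2.3 gives
$$\mathrm{VCdim}_\gamma=O\big(W^2U^2+W\log(1/\gamma)\big).$$
For fixed $\gamma$ this is the order that Karpinski and Macintyre (1997) obtained for sigmoid networks with nothing integrated out. Neither depth nor weight size is restricted.

Quadratic terms may be added to the energy. So the bound covers likelihood ratios between ReLU decoders with Gaussian latent variables and Gaussian output noise. Corollary 2.3 shows that the normalizable densities proportional to $\int e^{-E}du$ can be learned from polynomially many examples.

The latent variables may also be the weights themselves. Take a Bayesian ReLU network with Gaussian priors and Gaussian likelihood, and let the concept consist of the hyperparameters and the data being conditioned on. By corollary 2.2, the posterior probability of a positive output has $\mathrm{fat}_\gamma$ polynomial in the sizes of the network and the data, and in $\log(1/\gamma)$.

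### 3.2. Geometrical Classes

Goldberg and Jerrum (1995) measure the resemblance of two figures by Hausdorff distance, which can be expressed with quantifiers. Another common measure is the overlap
$$\frac{\operatorname{vol}(A\cap A')}{\operatorname{vol}(A\cup A')}.$$

Let a concept be a bounded solid $A_y\subset\mathbb R^m$ with $k$ parameters, and let an instance be a bounded solid $A'_x$. Suppose each is a Boolean combination of $p$ polynomial inequalities of degree at most $d$. The volumes of their intersection and symmetric difference have format $(O(m+p),d,3^{2p})$. Theorem 2.3 and the argument for corollary 2.2 show that the overlap has
$$\mathrm{fat}_\gamma=O\big(k(m+p)^2(k+\log((m+p)d))+k\log(1/\gamma)\big).$$
The solids may be arbitrarily small, thin and curved. No fixed finite set of sample points could estimate all their overlaps.

## 4. Open Problems

The most immediate question is whether a polynomial bound holds with $\gamma=0$. Our proof uses the gap twice, in sampling and in comparing sums of exponentially many terms. It would also be useful to narrow the distance between $\Omega(kt)$ and $O(k^2t^2+kt^3)$.

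Our integrands contain one exponential, applied last. Allowing exponentials throughout the computation would cover sigmoid networks with hidden variables. The slices would then no longer be periods of algebraic varieties, and lemma 2.2 would need a different proof.

## Notes

1. This is the usual measurability condition. Our classes satisfy it because they are jointly Borel in the parameter and the instance, and have Borel parameter sets.
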